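# Hybrid method for hierarchical accretive variational inequalities involving discontinuous pseudocontractions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the implicit hybrid method for a hierarchy of variational inequalities on a closed convex subset of a reflexive Banach space with a uniformly Gâteaux differentiable norm. The levels are given by finitely many weakly inward pseudocontractions, and the regularizer is a weakly inward strong pseudocontraction. These mappings need not be continuous or bounded, provided that equations and inequalities are read in Minty's sense. For demicontinuous mappings this is the usual sense. We prove that the regularized problems are uniquely solvable, and that their iterated strong limit exists if and only if the hierarchy has a solution. Countably many levels are also treated. For two levels and a continuous regularizer, we characterize when the iterated limit is an unrestricted double limit. This extends the theorem of Wang and Xu (J. Inequal. Appl. 2014:217, 2014). The convergence proofs use the fixed point property of reflexive spaces, proved in a 2026 preprint of OpenAI and classical for uniformly smooth spaces and for the spaces of Wang and Xu.

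**MSC:** 47H06; 47H09; 47J20; 65J15

**Keywords:** hybrid method; pseudocontraction; accretive mapping; Minty variational inequality; sunny nonexpansive retraction

## 1 Introduction

Let $C$ be a nonempty closed convex subset of a smooth real Banach space $E$ with normalized duality mapping $J$. For nonexpansive mappings $S,T:C\to C$, consider the problem

$$x^*\in \operatorname{Fix}(T),\qquad \langle (I-S)x^*,J(x-x^*)\rangle\ge 0,\quad \forall x\in \operatorname{Fix}(T),\tag{1}$$

and write $\Omega$ for its solution set. Even in a Hilbert space, (1) lies outside the scope of Yamada's method [1], which requires strong monotonicity. Following work of Moudafi and Maingé [2], Lu *et al.* [3] regularized (1) in Hilbert spaces by means of a contraction $f$:

$$x_{s,t}=s\big[tf(x_{s,t})+(1-t)Sx_{s,t}\big]+(1-s)Tx_{s,t},\qquad s,t\in(0,1).\tag{2}$$

Wang and Xu [4, Theorem 3.1] considered reflexive spaces with a weakly continuous duality mapping $J_\varphi$. They proved that, if $\Omega\ne\emptyset$, then $\lim_{t\to0}\lim_{s\to0}x_{s,t}$ exists in norm and is the unique solution of

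$$x^*\in\Omega,\qquad \langle (I-f)x^*,J(x-x^*)\rangle\ge0,\quad\forall x\in\Omega.\tag{3}$$

Versions for continuous pseudocontractions were given by Yao *et al.* [5] in Hilbert spaces, and by Wang and Chen [6] under weak continuity of the duality mapping. That hypothesis excludes $L^p[0,1]$ for $p\ne2$ [7]. Other schemes for hierarchical problems appear in [8], for nonexpansive mappings in uniformly smooth spaces, and in [9], for multilevel convex optimization in $\mathbb R^n$.

More is known when there is only one level. The theorem of Reich [10] (see also [11]) was extended by Morales and Jung [12] and Morales [13] to continuous pseudocontractions in reflexive spaces with a uniformly Gâteaux differentiable norm and the fixed point property. Demicontinuous pseudocontractions were treated by Lan and Wu [14] in Hilbert spaces, and by Chidume and Zegeye [15] on closures of open sets in uniformly smooth spaces.

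This leads us to ask whether the hybrid method needs any continuity of the mappings, or any weak continuity of the duality mapping. We show that in reflexive spaces with a uniformly Gâteaux differentiable norm it needs neither, however many levels there are.

Without continuity the problem has to be posed in Minty's form. For $D\subset C$ and $A:D\to E$, put

$$\begin{aligned}
\operatorname{VI}(A,D)&=\{x\in D:\langle Ax,J(y-x)\rangle\ge0,\ \forall y\in D\},\\
M(A,D)&=\{x\in D:\langle Ay,J(y-x)\rangle\ge0,\ \forall y\in D\}.
\end{aligned}$$

Given weakly inward pseudocontractions $T_1,T_2,\dots:C\to E$, we consider the hierarchy

$$\Omega_0=C,\qquad \Omega_k=M(I-T_k,\Omega_{k-1}),\quad k\ge1.\tag{4}$$

If $T_1=T$ and $T_2=S$ are demicontinuous, then $\Omega_1=\operatorname{Fix}(T)$ and $\Omega_2=\Omega$. Theorem 3.1 deals with finitely many levels and contains the theorem of [4]. Theorem 3.2 deals with countably many levels. For two levels and continuous $f$, Theorem 3.3 determines when $s$ and $t$ may tend to zero independently.

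The main new tool is Lemma 2.4, an existence theorem for possibly discontinuous strongly accretive mappings on nonexpansive retracts, which need not be convex. Its proof adapts the convex combination argument of Minty [16] and Debrunner and Flor [17], with minimizers of sums of squared distances in place of convex combinations. Minimizing a limit of squared distances is the method of [10, 11]. The ideas that we use about retracts are due to Bruck [18–20].

## 2 Preliminaries

Unless stated otherwise, $E$ is a real reflexive Banach space with a uniformly Gâteaux differentiable norm, and $C\subset E$ is nonempty, closed and convex. Then $Jz$ is the unique functional with $\langle z,Jz\rangle=\|z\|^2=\|Jz\|^2$, and $J$ is the Gâteaux derivative of $\frac12\|\cdot\|^2$. For each $v\in E$, the function $z\mapsto\langle v,Jz\rangle$ is uniformly continuous on bounded sets (see [21]).

**Remark 2.1** This class contains all uniformly smooth spaces. It also contains the spaces of [4], that is, the reflexive spaces in which $J_\varphi z=\varphi(\|z\|)Jz/\|z\|$ is single valued and weak-to-weak\* sequentially continuous for some gauge $\varphi$.

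Indeed, suppose that the norm of such a space is not uniformly Gâteaux differentiable. Then there are $v$, unit vectors $z_n$, numbers $h_n\downarrow0$ and $\eta>0$ such that $z_n^\pm=z_n\pm h_nv$ satisfy $\|z_n^+\|+\|z_n^-\|-2\ge\eta h_n$. By convexity of the norm,

$$\Big\langle v,\frac{J_\varphi z_n^+}{\varphi(\|z_n^+\|)}-\frac{J_\varphi z_n^-}{\varphi(\|z_n^-\|)}\Big\rangle\ge\eta .$$

Along a subsequence $z_n\rightharpoonup z$. Both functionals then tend weak\* to $J_\varphi z/\varphi(1)$, a contradiction.

For $x\in C$, let $K_C(x)$ be the closure of the convex cone $\{\lambda(y-x):\lambda\ge0,\ y\in C\}$. We use the following terms for mappings from a set $D\subset C$ into $E$.

(i) $A$ is *$c$-strongly accretive* if $\langle Ax-Ay,J(x-y)\rangle\ge c\|x-y\|^2$ for all $x,y\in D$. It is *accretive* if this holds with $c=0$, and *strongly accretive* if it holds with some $c>0$.

(ii) $T$ is a *pseudocontraction* if $I-T$ is accretive, and a *strong pseudocontraction* if $I-T$ is strongly accretive. It is *weakly inward* if $Tx-x\in K_C(x)$ for all $x\in D$. Every mapping into $C$ is weakly inward.

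(iii) $A$ is *admissible* if it is accretive and $-Ax\in K_C(x)$ for all $x\in D$. Positive combinations and restrictions of admissible mappings are admissible. So is the mapping $I-u:x\mapsto x-u$, for $u\in C$.

(iv) $A$ is *demicontinuous* if it is norm-to-weak continuous. It is *hemicontinuous* if it is weakly continuous on each segment in $D$.

By a *retract* we mean a set $D\subset C$ for which there is a nonexpansive $P:C\to D$ that fixes every point of $D$. Retracts are nonempty and closed. The retraction $P$ is *sunny* if $P(Pu+\lambda(u-Pu))=Pu$ whenever $\lambda\ge0$ and the argument lies in $C$.

**Lemma 2.1** ([22, Theorem 1.1]) *Every nonexpansive self-mapping of a nonempty bounded closed convex subset of a real reflexive Banach space has a fixed point.*

Uniformly smooth spaces and the spaces of [4] have normal structure [23, 24], so for them Lemma 2.1 is Kirk's theorem [25]. A reader who prefers not to rely on the preprint [22] may take the conclusion of Lemma 2.1 as a hypothesis on $E$.

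Retracts contain substitutes for segments (cf. [18]). Let $P$ be a nonexpansive retraction onto $D$. For $x,y\in D$ and $\theta\in(0,1)$, put

$$w_\theta=P(x+\theta(y-x)),\qquad j=J(y-x),\qquad d=\|y-x\|.$$

Then $\|w_\theta-x\|\le\theta d$ and $\|y-w_\theta\|\le(1-\theta)d$, while $\langle w_\theta-x,j\rangle+\langle y-w_\theta,j\rangle=d^2$. Hence both norm inequalities are equalities, and $j$ attains its norm in both directions. By smoothness,

$$J(w_\theta-x)=\theta j,\qquad J(y-w_\theta)=(1-\theta)j.\tag{5}$$

If $E$ is strictly convex, then $J$ is injective, so (5) shows that $D$ is convex. In general, if $G:D\to E$ is $c$-strongly accretive with $c\ge0$, then (5) gives

$$\langle Gy,j\rangle\ge\langle Gw_\theta,j\rangle+c(1-\theta)d^2.\tag{6}$$

**Lemma 2.2** *Let $D$ be a retract, let $A,G:D\to E$, and let $G$ be $c$-strongly accretive with $c\ge0$.*

(a) *If $x\in M(A+G,D)$ and $q\in M(A,D)$, then $c\|q-x\|^2\le\langle Gq,J(q-x)\rangle$. In particular, if $x\in M(G,D)$, this inequality holds for all $q\in D$.*

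(b) *If $a,a'\in E$, $x\in M(G-a,D)$ and $x'\in M(G-a',D)$, then $c\|x'-x\|\le\|a'-a\|$.*

(c) *If $G$ is demicontinuous, or if $G$ is hemicontinuous and $D$ is convex, then $M(G,D)=\operatorname{VI}(G,D)$.*

(d) *If $D=C$ and $G$ is admissible and hemicontinuous, then $M(G,C)=G^{-1}(0)$.*

*Proof* (a) Use the notation above with $y=q$. Test both hypotheses at $w_\theta$. By (5), we get $\langle Aw_\theta+Gw_\theta,j\rangle\ge0$ and $\langle Aw_\theta,j\rangle\le0$. Thus $\langle Gw_\theta,j\rangle\ge0$. Now apply (6) and let $\theta\to0$. The last assertion is the case $A=0$.

(b) Take $y=x'$ and $w=w_{1/2}$. By (a) and (5),

$$\tfrac14cd^2\le\tfrac12\langle Gw-a,j\rangle,\qquad \tfrac14cd^2\le-\tfrac12\langle Gw-a',j\rangle.$$

Adding gives $cd^2\le\langle a'-a,j\rangle\le\|a'-a\|d$.

(c) Accretivity gives $\operatorname{VI}(G,D)\subset M(G,D)$. Conversely, if $x\in M(G,D)$ and $y\in D$, then $\langle Gw_\theta,j\rangle\ge0$ by (5). Under either hypothesis $Gw_\theta\rightharpoonup Gx$ as $\theta\to0$, so $\langle Gx,j\rangle\ge0$.

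(d) Zeros of $G$ lie in $M(G,C)$ by accretivity. Let $x\in M(G,C)$. By (c) and the homogeneity and norm-to-weak\* continuity of $J$, we have $\langle Gx,Jv\rangle\ge0$ for all $v\in K_C(x)$. The choice $v=-Gx$ gives $Gx=0$. □

A *mean* on a set $X$ is a positive linear functional $\mu$ on $\ell^\infty(X)$ with $\mu(1)=1$. Given a mean $\mu$ and a bounded family $(\xi_i)_{i\in X}$ in $C$, we call

$$\Phi(y)=\tfrac12\mu_i\|y-\xi_i\|^2,\qquad y\in E,$$

a *potential*. The *potential of a bounded sequence* is obtained by taking for $\mu$ the limit along a fixed free ultrafilter on $\mathbb N$.

A potential is convex, continuous and coercive. Its minimizers over $C$ therefore form a nonempty bounded closed convex set. For $h>0$ we have

$$0\le\frac{\|z+hv\|^2-\|z\|^2}{2h}-\langle v,Jz\rangle\le\langle v,J(z+hv)-Jz\rangle,$$

and the right side tends to zero with $h$, uniformly for bounded $z$. Hence $\Phi$ is Gâteaux differentiable, with

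$$\langle v,\Phi'(y)\rangle=\mu_i\langle v,J(y-\xi_i)\rangle.\tag{7}$$

In particular, $\Phi'$ is norm-to-weak\* continuous and bounded on bounded sets. We shall often use the following optimality condition, valid for any Gâteaux differentiable function $\Psi$:

$$w\text{ minimizes }\Psi\text{ over }C\text{ and }-a\in K_C(w)\quad\Longrightarrow\quad\langle a,\Psi'(w)\rangle\le0.\tag{8}$$

We say that $\Phi$ is *adapted* to a retract $D$ if $\Phi\circ P\le\Phi$ on $C$ for some nonexpansive retraction $P$ onto $D$. In that case $\Phi$ attains its minimum over $C$ at a point of $D$. If all the $\xi_i$ lie in $D$, then $\Phi$ is adapted to $D$.

**Lemma 2.3** *Let $\Phi$ be a potential adapted to a retract $D$, let $H:D\to E$ be admissible, and let $z\in M(H,D)$. Then there are $w_n\in D$ such that $w_n\to z$ and $\langle Hw_n,\Phi'(w_n)\rangle\le0$.*

*Proof* Put $\Psi_n=\Phi+\frac n2\|\cdot-z\|^2$. Since $Pz=z$, we have $\Psi_n\circ P\le\Psi_n$. So $\Psi_n$ attains its minimum over $C$ at some $w_n\in D$. From $\frac n2\|w_n-z\|^2\le\Phi(z)$ we get $w_n\to z$. By (8),

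$$\langle Hw_n,\Phi'(w_n)\rangle\le-n\langle Hw_n,J(w_n-z)\rangle\le0.\qquad\square$$

**Lemma 2.4** *Let $D$ be a retract, and let $G:D\to E$ be admissible and $c$-strongly accretive with $c>0$. Then $M(G,D)$ consists of exactly one point.*

*Proof* Uniqueness follows from Lemma 2.2(b).

Step 1. Existence when $D$ is bounded.

For $y\in D$, define $h_y\in\ell^\infty(D)$ by

$$h_y(x)=\langle Gy,J(y-x)\rangle-c\|y-x\|^2 .$$

Consider a finite convex combination $\sum_i\lambda_ih_{y_i}$. The potential $\frac12\sum_i\lambda_i\|\cdot-y_i\|^2$ is adapted to $D$, so it attains its minimum over $C$ at some $b\in D$. By strong accretivity and (8),

$$\sum_i\lambda_ih_{y_i}(b)\ge\sum_i\lambda_i\langle Gb,J(y_i-b)\rangle\ge0 .$$

Thus the convex hull of the functions $h_y$ does not meet the open convex cone $\{g\in\ell^\infty(D):\sup g<0\}$. By the Hahn–Banach theorem there is a nonzero functional that is nonpositive on this cone and nonnegative at every $h_y$. Such a functional is positive, so we may normalize it to a mean $\mu$ on $D$.

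Let $\Phi(y)=\frac12\mu_x\|y-x\|^2$. By (7), the inequalities $\mu(h_y)\ge0$ say that

$$2c\Phi(y)\le\langle Gy,\Phi'(y)\rangle,\qquad\forall y\in D.\tag{9}$$

Let $p\in D$ minimize $\Phi$ over $C$. Then (8) and (9) give $\Phi(p)=0$. By the Cauchy–Schwarz inequality, $\mu_x\|p-x\|=0$. Since $\|y-\cdot\|^2$ is Lipschitz on $D$, it follows that $\Phi(y)=\frac12\|y-p\|^2$ for every $y\in E$. Hence $\Phi'(y)=J(y-p)$, and (9) shows that $p\in M(G,D)$.

Step 2. Existence in general.

Fix $y_0\in D$ and $r>\|Gy_0\|/c$, and let $B$ be the closed ball with center $y_0$ and radius $r$. Then $D'=D\cap B$ is a retract of $C'=C\cap B$.

We check that $G|_{D'}$ is admissible relative to $C'$. Let $y\in D'$, and write $-Gy=\lim v_n$, where for each $n$ we have $y+hv_n\in C$ for all small $h>0$. If $\|y-y_0\|<r$, then also $y+hv_n\in B$ for small $h$. If $\|y-y_0\|=r$, then

$$\langle Gy,J(y-y_0)\rangle\ge cr^2-\|Gy_0\|r>0.$$

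So for large $n$ we have $\langle v_n,J(y-y_0)\rangle<0$, and again $y+hv_n\in B$ for small $h$. In both cases $-Gy\in K_{C'}(y)$.

Step 1 now gives $x\in M(G,D')$. By Lemma 2.2(a), $\|x-y_0\|\le\|Gy_0\|/c<r$. For any $y\in D$, the point $w_\theta$ therefore lies in $D'$ when $\theta$ is small. Hence $\langle Gw_\theta,j\rangle\ge0$ by (5), and $\langle Gy,j\rangle\ge0$ by (6). Thus $x\in M(G,D)$. □

**Remark 2.2** Lemmas 2.2(d) and 2.4, which do not use Lemma 2.1, show that $I+\lambda A$ is surjective for every hemicontinuous accretive $A:E\to E$ and every $\lambda>0$. This is classical when $E^*$ is uniformly convex (see [26]), and in any Banach space when $A$ is continuous [27].

Let $A$ be admissible on a retract $D$. For $\lambda>0$ and $u\in C$, Lemma 2.4 allows us to define $R_\lambda u$ as the unique point of $M(\lambda A+I-u,D)$.

**Lemma 2.5** (a) *The mapping $R_\lambda:C\to D$ is nonexpansive, and $\operatorname{Fix}(R_\lambda)=M(A,D)$.*

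(b) *Let $\Phi$ be a potential adapted to $D$ such that $\langle Ay,\Phi'(y)\rangle\ge0$ for all $y\in D$. Then $\Phi\circ R_\lambda\le\Phi$ on $C$, and $\Phi$ attains its minimum over $C$ at a point of $M(A,D)$.*

*Proof* (a) Nonexpansiveness is Lemma 2.2(b) with $G=\lambda A+I$. If $x\in M(A,D)$, then clearly $x\in M(\lambda A+I-x,D)$, so $R_\lambda x=x$.

Conversely, let $R_\lambda x=x$ and $y\in D$. Testing at $w_\theta$ and using (5), we get $\lambda\langle Aw_\theta,j\rangle\ge-\theta d^2$. By (6), $\lambda\langle Ay,j\rangle\ge-\theta d^2$. Letting $\theta\to0$ gives $x\in M(A,D)$.

(b) Apply Lemma 2.3 with $H=\lambda A+I-u$ and $z=R_\lambda u$. We obtain points $w_n\to R_\lambda u$ in $D$ with

$$\langle u-w_n,\Phi'(w_n)\rangle\ge\lambda\langle Aw_n,\Phi'(w_n)\rangle\ge0.$$

Convexity gives $\Phi(u)\ge\Phi(w_n)$, and hence $\Phi(u)\ge\Phi(R_\lambda u)$. So $R_\lambda$ leaves the set of minimizers of $\Phi$ over $C$ invariant. By Lemma 2.1 it has a fixed point in that set, and this point lies in $M(A,D)$ by (a). □

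**Lemma 2.6** *Let $Z\subset D\subset C$. Suppose that to each admissible, strongly accretive $G:D\to E$ there is assigned a sequence $\{x_n^G\}$ in $C$ with the following properties.*

(i) *If $G$ is $c$-strongly accretive, then $c\|q-x_n^G\|^2\le\langle Gq,J(q-x_n^G)\rangle$ for all $q\in Z$ and all $n$.*

(ii) *The potential of every bounded subsequence of $\{x_n^G\}$ attains its minimum over $C$ at a point of $Z$.*

*If $Z=\emptyset$, then $\|x_n^G\|\to\infty$. If $Z\neq\emptyset$, then $Z$ is a sunny nonexpansive retract of $C$, and $\{x_n^G\}$ converges in norm to the unique point of $M(G,Z)$.*

*Proof* If $Z=\emptyset$, then (ii) rules out bounded subsequences.

Let $Z\ne\emptyset$. By (i), $\{x_n^G\}$ is bounded. Take any subsequence, its potential $\Phi$, and a minimizer $p\in Z$ as in (ii). By (i), (7) and (8),

$$2c\Phi(p)\le\langle Gp,\Phi'(p)\rangle\le0 .$$

So a further subsequence converges in norm to $p$. Passing to the limit in (i), we get

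$$c\|q-p\|^2\le\langle Gq,J(q-p)\rangle,\qquad\forall q\in Z.\tag{10}$$

Apply this with $G=I-u$ and $c=1$. For each $u\in C$ we obtain a point $Qu\in Z$ such that

$$\langle u-Qu,J(q-Qu)\rangle\le0,\qquad\forall q\in Z.\tag{11}$$

We now argue as in [19]. Adding the inequalities (11) for $u$ and $u'$ gives $\|Qu-Qu'\|^2\le\langle u-u',J(Qu-Qu')\rangle$. Hence (11) determines $Qu$, and $Q$ is nonexpansive. For $u\in Z$, the choice $q=u$ gives $Qu=u$. Finally, $Q$ is sunny because (11) persists when $u-Qu$ is multiplied by a nonnegative number.

Thus $Z$ is a retract, and $M(G,Z)$ has at most one point by Lemma 2.2(b). By (10), every subsequence of $\{x_n^G\}$ has a further subsequence converging to a point of $M(G,Z)$. The conclusion follows. □

## 3 Main results

Let $T_1,\dots,T_m:C\to E$ be weakly inward pseudocontractions, and let $f:C\to E$ be a weakly inward strong pseudocontraction. For $s_1,\dots,s_m\in(0,1)$, define

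$$f_m=f,\qquad f_{k-1}=s_kf_k+(1-s_k)T_k,\quad k=m,\dots,1.\tag{12}$$

Thus $f_k$ depends only on the parameters $s_{k+1},\dots,s_m$. The hybrid method is the Minty form of the equation $x=f_0(x)$:

$$x_{s_1,\dots,s_m}\in M(I-f_0,C).\tag{13}$$

For $m=2$, $(T_1,T_2)=(T,S)$ and $(s_1,s_2)=(s,t)$, the equation $x=f_0(x)$ is exactly (2).

**Theorem 3.1** *Let $C$ be a nonempty closed convex subset of a reflexive Banach space $E$ with a uniformly Gâteaux differentiable norm. Let $T_1,\dots,T_m:C\to E$ be weakly inward pseudocontractions and $f:C\to E$ a weakly inward strong pseudocontraction, none of them assumed continuous or bounded. Define $\Omega_k$ by (4).*

(a) *Problem (13) has exactly one solution $x^{(0)}=x_{s_1,\dots,s_m}$.*

(b) *If $1\le k\le m$ and $\Omega_k\ne\emptyset$, then $\Omega_k$ is a sunny nonexpansive retract of $C$. For fixed $s_{k+1},\dots,s_m$, the limit*

$$x^{(k)}=\lim_{s_k\to0}\cdots\lim_{s_1\to0}x_{s_1,\dots,s_m}$$

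*exists in norm and is the unique point of $M(I-f_k,\Omega_k)$.*

(c) *If $\Omega_{k-1}\ne\emptyset$ and $\Omega_k=\emptyset$, then $\|x^{(k-1)}\|\to\infty$ as $s_k\to0$, for fixed $s_{k+1},\dots,s_m$.*

*Hence the full iterated limit exists if and only if $\Omega_m\neq\emptyset$, and it is then the unique point $x^*$ of $M(I-f,\Omega_m)$.*

(d) *Suppose in addition that all the mappings are demicontinuous, or that they are all hemicontinuous and $E$ is strictly convex. Then $x^{(0)}$ is the unique fixed point of $f_0$, $\Omega_1=\operatorname{Fix}(T_1)$, and $\Omega_k=\operatorname{VI}(I-T_k,\Omega_{k-1})$. If $\Omega_m\ne\emptyset$, then $x^*$ is the unique solution of*

$$x^*\in\Omega_m,\qquad\langle(I-f)x^*,J(x-x^*)\rangle\ge0,\quad\forall x\in\Omega_m .$$

*Proof* Put $A_k=I-T_k$ and $G_k=I-f_k$.

Step 1. The method is well defined.

By (12),

$$G_{k-1}=(1-s_k)\Big(A_k+\frac{s_k}{1-s_k}G_k\Big).\tag{14}$$

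By downward induction, every $G_k$ is admissible and strongly accretive. Lemma 2.4 with $D=C$ gives (a).

Step 2. The limit at a single level.

Let $D$ be any retract, let $A:D\to E$ be admissible, and put $Z=M(A,D)$. For an admissible, strongly accretive $G:D\to E$ and $\varepsilon>0$, let $y_\varepsilon$ be the unique point of $M(A+\varepsilon G,D)$. We claim the following as $\varepsilon\to0$.

- If $Z=\emptyset$, then $\|y_\varepsilon\|\to\infty$.
- If $Z\ne\emptyset$, then $Z$ is a sunny nonexpansive retract of $C$, and $y_\varepsilon$ converges in norm to the unique point of $M(G,Z)$.

Fix a positive null sequence $\{\varepsilon_n\}$ and set $x_n^G=y_{\varepsilon_n}$. It suffices to verify the hypotheses of Lemma 2.6. Property (i) is Lemma 2.2(a), applied to $A$ and $\varepsilon_nG$.

For (ii), let $\Phi$ be the potential of a bounded subsequence. It is adapted to $D$. For each fixed $y\in D$,

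$$\langle Ay,J(y-x_n^G)\rangle\ge-\varepsilon_n\|Gy\|\,\|y-x_n^G\| .$$

By (7), $\langle Ay,\Phi'(y)\rangle\ge0$. Lemma 2.5(b) now gives (ii), and the claim is proved.

Step 3. Passage through the hierarchy.

Suppose that $\Omega_{k-1}$ is a retract and that $x^{(k-1)}$ is the unique point of $M(G_{k-1},\Omega_{k-1})$. For $k=1$ this holds by Step 1. Multiplying a mapping by a positive number does not change its Minty set. So (14) shows that $x^{(k-1)}$ is the point $y_\varepsilon$ of Step 2 for

$$D=\Omega_{k-1},\qquad A=A_k,\qquad G=G_k,\qquad\varepsilon=\frac{s_k}{1-s_k}.$$

Here $Z=\Omega_k$, and $G_k$ does not depend on $s_k$. Assertions (b) and (c) follow by induction.

Step 4. The case of regular mappings.

Lemma 2.2(d), applied to $G_0$ and to $A_1$, gives the statements on fixed points. Every nonempty $\Omega_k$ is a retract, and is convex if $E$ is strictly convex. The remaining statements in (d) therefore follow from Lemma 2.2(c). □

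**Remark 3.1** By Remark 2.1, the theorem of [4] is the special case of Theorem 3.1 in which $m=2$, the mappings $T_1,T_2:C\to C$ are nonexpansive, $f:C\to C$ is a contraction, and $J_\varphi$ is weakly continuous. Its last assertion also follows: given $t_n\to0$, choose $s_n<1/n$ with $\|x_{s_n,t_n}-\lim_{s\to0}x_{s,t_n}\|<1/n$.

A simple discontinuous mapping covered by Theorem 3.1 is $Tx=x-\operatorname{sgn}\circ x$ on $C=E=L^p[0,1]$, $1<p<\infty$.

**Remark 3.2** Even without continuity, the point $x=x_{s_1,\dots,s_m}$ solves a convexified form of $x=f_0(x)$:

$$0\in\overline{\operatorname{conv}}\{y-f_0(y):y\in C,\ \|y-x\|\le\delta\},\qquad\forall\delta>0.$$

Otherwise there is $\ell\in E^*$ with $\langle G_0y,\ell\rangle>0$ for all $y\in C$ near $x$. Let $w_n$ minimize $\langle\cdot,\ell\rangle+\frac n2\|\cdot-x\|^2$ over $C$. Then $\|w_n-x\|\le2\|\ell\|/n$. By (8) and (13), $\langle G_0w_n,\ell\rangle\le0$, a contradiction for large $n$.

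We next allow infinitely many levels.

**Theorem 3.2** *Let $E$, $C$ and $f$ be as in Theorem 3.1. Let $T_1,T_2,\ldots:C\to E$ be weakly inward pseudocontractions such that every $\Omega_m$ is nonempty. Let $x_m^*$ be the iterated limit of the method with $m$ levels, and put $\Omega_\infty=\bigcap_m\Omega_m$.*

*If $\Omega_\infty=\emptyset$, then $\|x_m^*\|\to\infty$. Otherwise $\Omega_\infty$ is a sunny nonexpansive retract of $C$, and $\{x_m^*\}$ converges in norm to the unique point of $M(I-f,\Omega_\infty)$.*

*Proof* We apply Lemma 2.6 with $D=C$ and $Z=\Omega_\infty$, taking for $x_m^G$ the unique point of $M(G,\Omega_m)$. Then $x_m^{I-f}=x_m^*$, and property (i) follows from Lemma 2.2(a).

To prove (ii), let $\Phi$ be the potential of a bounded subsequence, and let $K$ be its set of minimizers over $C$. Let $P_k$ be a nonexpansive retraction onto $\Omega_k$. All but finitely many terms of the subsequence lie in $\Omega_k$. Hence $\Phi\circ P_k\le\Phi$, and so $P_k(K)\subset K$.

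We use a construction of Bruck [20]. Put $\beta_k=1/k!-1/(k+1)!$ for $k\ge1$. The mapping $\sum_k\beta_kP_k$ is a nonexpansive self-mapping of $K$, so it has a fixed point $p$ by Lemma 2.1. For $k<n$ we have $P_kP_n=P_n$, and therefore $\|P_kp-P_np\|\le\|p-P_np\|$. It follows that

$$\|p-P_np\|\le\sum_k\beta_k\|P_kp-P_np\|\le\Big(1-\frac1{n!}\Big)\|p-P_np\|+\frac{\operatorname{diam}K}{(n+1)!}.$$

Thus $\|p-P_np\|\le(\operatorname{diam}K)/(n+1)\to0$. The sets $\Omega_n$ are closed and decreasing, so $p\in K\cap\Omega_\infty$. This proves (ii). □

Finally, we return to two levels and ask when the order of the limits can be ignored. Write $T_1=T$ and $T_2=S$, and put

$$Z_r=M\big(I-rS-(1-r)T,\,C\big),\qquad r\in(0,1).$$

If $S$ and $T$ are hemicontinuous, then $Z_r=\operatorname{Fix}(rS+(1-r)T)$. The distance to the empty set is taken to be $+\infty$.

**Theorem 3.3** *In the setting of Theorem 3.1, let $m=2$, let $\Omega_2\ne\emptyset$, and let $f$ be continuous at $x^*$. Then $x_{s,t}\to x^*$ in norm as $(s,t)\to(0,0)$, with no relation between $s$ and $t$, if and only if*

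$$\lim_{r\to0}\operatorname{dist}(x^*,Z_r)=0.\tag{15}$$

*Proof* Put $A=I-T$, $B=I-S$ and $G=I-f$, and let $G$ be $c$-strongly accretive with $c>0$. With $\tau=st$ and $r=s(1-t)/(1-st)\le s$, we have

$$I-f_0=(1-s)A+s\big[(1-t)B+tG\big]=(1-\tau)\big[(1-r)A+rB\big]+\tau G.\tag{16}$$

Step 1. Condition (15) is necessary.

Given $\delta>0$, choose $\eta\in(0,1)$ such that $\|x_{s,t}-x^*\|\le\delta$ whenever $s,t<\eta$. Fix $r<\eta$ and let $\tau\to0$. The corresponding parameters $s=r+\tau(1-r)$ and $t=\tau/s$ are eventually smaller than $\eta$, so $x_{s,t}$ stays within $\delta$ of $x^*$. By (16) and Step 2 of the proof of Theorem 3.1, $Z_r$ is nonempty and $x_{s,t}$ converges to one of its points. Hence $\operatorname{dist}(x^*,Z_r)\le\delta$.

Step 2. An estimate under (15).

Let $(s_n,t_n)\to(0,0)$, put $x_n=x_{s_n,t_n}$, and let $r_n\to0$ be the corresponding values of $r$. After discarding finitely many terms, choose $p_n\in Z_{r_n}$ with $p_n\to x^*$. By (16) and Lemma 2.2(a),

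$$c\|p_n-x_n\|^2\le\langle Gp_n,J(p_n-x_n)\rangle .$$

Since $Gp_n\to Gx^*$, the sequence $\{x_n\}$ is bounded. Let $\Phi$ be its potential. Using the uniform continuity of $\langle Gx^*,J(\cdot)\rangle$ on bounded sets, we get

$$2c\Phi(x^*)\le\langle Gx^*,\Phi'(x^*)\rangle.\tag{17}$$

Step 3. The potential $\Phi$ is adapted to $\Omega_2$.

We first note that a potential satisfying the hypotheses of Lemma 2.5(b) for an admissible mapping on a retract is adapted to the Minty set of that mapping. Indeed, that set is nonempty by the lemma. Step 2 of the proof of Theorem 3.1, with regularizer $I-u$ and $\varepsilon=1/\lambda$, shows that $R_\lambda$ converges pointwise to a nonexpansive retraction onto it as $\lambda\to\infty$. The inequality $\Phi\circ R_\lambda\le\Phi$ passes to the limit.

Now $\Phi$ is adapted to $C$. Test (13) at a fixed $y\in C$ and use (16) and $s_n\to0$. This gives $\langle Ay,\Phi'(y)\rangle\ge0$. Hence $\Phi$ is adapted to $\Omega_1$.

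For $y\in\Omega_1=M((1-s_n)A,C)$, Lemma 2.2(a) and (16) give

$$\langle(1-t_n)By+t_nGy,\,J(y-x_n)\rangle\ge0 .$$

Since $t_n\to0$, we obtain $\langle By,\Phi'(y)\rangle\ge0$ for all $y\in\Omega_1$. Hence $\Phi$ is adapted to $\Omega_2$.

Step 4. Condition (15) is sufficient.

Apply Lemma 2.3 with $D=\Omega_2$, $H=G$ and $z=x^*$. There are $w_k\to x^*$ with $\langle Gw_k,\Phi'(w_k)\rangle\le0$. Since $Gw_k\to Gx^*$ in norm and $\Phi'$ is locally bounded and norm-to-weak\* continuous, we get $\langle Gx^*,\Phi'(x^*)\rangle\le0$. By (17), $\Phi(x^*)=0$, so a subsequence of $\{x_n\}$ converges to $x^*$. As the sequence $(s_n,t_n)$ was arbitrary, the double limit exists and equals $x^*$. □

**Remark 3.3** Condition (15) holds if $E$ is strictly convex and $S,T:C\to C$ are nonexpansive with a common fixed point $p$. Indeed, $p\in\Omega_2$, so $x^*$ is defined. Testing (1) at $p$ gives $\langle Sx^*-p,J(x^*-p)\rangle\ge\|x^*-p\|^2$, while $\|Sx^*-p\|\le\|x^*-p\|$. Strict convexity yields $Sx^*=x^*$, so $x^*\in Z_r$ for all $r$.

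In general (15) can fail. In the Euclidean plane, take $(I-T)(a,b)=(a,0)$, $(I-S)(a,b)=(-b,a)$ and $f\equiv(0,1)$. Then $\Omega_2=\{0\}\times\mathbb R$ and $x^*=(0,1)$, but $Z_r=\{(0,0)\}$ for all $r$.

**Remark 3.4** We do not claim that uniform Gâteaux differentiability is necessary in Theorem 3.1. Smoothness is necessary, however, even for nonexpansive mappings (cf. [28]).

Let $E$ be any nonsmooth Banach space. Choose a unit vector $e$ with distinct norming functionals $j_0,j_1$, and a vector $h$ with $\langle h,j_0\rangle=0$ and $\langle h,j_1\rangle=1$. On $C=\{ae+bh:a\in\mathbb R,\ b\ge0\}$, define

$$T(ae+bh)=(a+\gamma(b))e,\qquad\gamma(b)=\tfrac b4(2+\sin\log b),\quad\gamma(0)=0 .$$

Since $0\le\gamma'\le1$, for any $x,y\in C$ there is $\theta\in[0,1]$ with

$$\|Tx-Ty\|=|\langle x-y,(1-\theta)j_0+\theta j_1\rangle|\le\|x-y\|.$$

Take $S=f\equiv h$. Then $\operatorname{Fix}(T)=\mathbb Re$, and $0$ solves (1) with the selection $ae\mapsto aj_0$ of $J$. But (2) gives $x_{s,t}=(1-s)s^{-1}\gamma(s)e+sh$, which has no limit as $s\to0$.
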